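# The Price of an Unknown Censoring Distribution in Non-parametric Estimation with Multivariate Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y$ be a vector of $d$ lifetimes on a grid of $L$ time points, right censored by an independent vector with distribution $G$, and let $|f|\le1$. Suppose that, when $G$ is known, $N$ observations suffice to estimate $Ef(Y)$ within $\varepsilon$ for every distribution of $Y$, for instance through one of Zheng's unbiased transformations.

We show that when $G$ is unknown, up to logarithmic factors,
$$dN\min(1/s,\ dN)$$
observations suffice for accuracy $4\varepsilon$. Here $s\ge0$ is a known lower bound for the probability that all $d$ components outlive the study. In the worst case over $f$, $G$ and grids with $L\le N$, this is sharp up to logarithmic factors, at a fixed accuracy, whenever $d\ge2$, $s\le1/2$ and $N/\log^2d$ is large. For step functions $f$ the upper bound extends to continuous time at the cost of another factor $d$. We also obtain nearest neighbor regression estimates that do not use $G$. The estimators come from the minimax theorem and are not claimed to be computationally efficient.

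---

Let $X$ be a covariate in a Euclidean space and let $Y=(Y_1,\dots,Y_d)$ be the lifetimes of the $d$ members of a cluster. For a function $f$ with $|f|\le1$, write $m(x)=E(f(Y)\mid X=x)$. From a complete sample $(X^i,Y^i)$, the estimate of Stone [1] is

$$m_n(x)=\sum_{i=1}^nW_{ni}(x)f(Y^i),\tag{1}$$

with weights concentrated on the neighbors of $x$. Under right censoring there is a vector $C$ with distribution $G$, independent of $(X,Y)$, and in place of $Y$ one sees

$$O=o(Y,C)=(Z_j,\delta_j)_{j\le d},\qquad Z_j=\min(Y_j,C_j),\quad\delta_j=I_{(Y_j\le C_j)}.\tag{2}$$

For $d=1$ and the response itself, Zheng [2] proposed to use in (1) any transformation of the data that is unbiased whatever the distribution of $Y$. In the present notation his class $\mathcal K_G$ consists of the functions $\varphi$ with

$$E\varphi(o(y,C))=f(y)\quad\text{for every }y.\tag{3}$$

For continuous transformations he proved strong consistency under the following conditions:

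(A1) $Y$ is bounded, and $G$ is continuous and has mass beyond the range of $Y$.

(A2) The weights satisfy the conditions of Chen [3].

The members of $\mathcal K_G$ depend on $G$. Under further continuity conditions, Zheng showed that an unknown $G$ may be replaced by a truncated Kaplan–Meier estimator.

For $d\ge2$, estimators that do not use $G$ were given by Dabrowska [4], van der Laan [5], and Prentice and Zhao [6]. Their theory is developed in the following setting:

(B1) The dimension and the distributions stay fixed as $n\to\infty$.

(B2) With positive probability, all components are at risk at the end of the region considered.

Bladt [7] treats joint tail probabilities in any dimension by a reduction to one dimension. Since the likelihood factorizes, knowledge of $G$ does not change the asymptotic information bound. Robins and Ritov [8] showed that such bounds can badly understate the value of knowing the missingness mechanism. In their example, however, missingness depends on an observed covariate, whereas here $C$ is independent of everything else.

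In this paper we determine, up to logarithmic factors, how many observations the knowledge of $G$ can be worth. A problem that needs $N$ observations when $G$ is known needs at most about $dN\min(1/s,dN)$ when it is unknown (Theorem 1), and some problems need that many (Theorem 2). Thus the worst-case price is a factor $d$ if a fixed fraction of the clusters has no failure during the study. Without such clusters the sample size may have to be squared, already for $d=2$. Neither (B1) nor (B2) is used, and the components of $Y$, like those of $C$, may be arbitrarily dependent. Theorem 3 returns to regression.

Except in the Corollary, time is discrete:
$$Y\in\mathcal Y=\{1,\dots,L,\infty\}^d,\qquad C\in\mathcal C=\{0,\dots,L\}^d,$$
where $\infty$ stands for survival beyond the study. Put $y^\infty=(\infty,\dots,\infty)$. When $Y$ has distribution $F$, we write $Ff=Ef(Y)$ and denote the distribution of $O$ by $P_{F,G}$. Estimators may be randomized, and $1/0=\infty$.

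For $N\ge1$ and $0<\varepsilon\le1$, let $\mathcal G(N,\varepsilon)$ be the set of all $G$ for which some estimator $\hat\theta_G$, based on $N$ observations and allowed to depend on $G$, satisfies

$$P(|\hat\theta_G-Ff|\le\varepsilon)\ge3/4\quad\text{for every }F.\tag{4}$$

If $\varphi\in\mathcal K_G$ and $\max_yE\varphi^2(o(y,C))\le M$, then by Chebyshev's inequality the sample mean of $\varphi$ satisfies (4) as soon as $N\ge4M/\varepsilon^2$. Here are two instances.

**Example 1** The observation determines $Y$ when $C_j\ge\min(Y_j,L)$ for all $j$. On this event let $\varphi$ be $f(Y)$ divided by the conditional probability of the event given $Y$, and otherwise let $\varphi=0$. This is the device of Koul, Susarla and Van Ryzin [9]. It gives $M=1/G\{(L,\dots,L)\}$, provided the denominator is positive.

**Example 2** Let $f(y)=I_{(y=y^\infty)}$, and suppose that $P(C_j=L\mid C_1,\dots,C_{j-1})\ge1/2$ for each $j$. For an observed value $(z_j,\delta_j)_{j\le d}$, let $\pi_j$ be the probability that $C_j\ge z_j$, given that $C_i=z_i$ for the censored $i<j$ and $C_i\ge z_i$ for the uncensored $i<j$. Put
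$$\varphi=\prod_{j=1}^d(1-\delta_j/\pi_j).$$
If $y=y^\infty$, then $\varphi=1$. Otherwise take the last $j$ with $y_j\le L$. Its factor has mean zero given the preceding coordinates, and the later factors equal 1. So $\varphi\in\mathcal K_G$. Since $\pi_j\ge1/2$ we have $M=1$, although $G\{(L,\dots,L)\}$ may be $2^{-d}$. For independent erasures this product appears in Dvir, Rao, Wigderson and Yehudayoff [10]; see also [11].

We now turn to unknown $G$. Throughout,

$$D=d\log(L+1)+\log(4/\varepsilon).\tag{5}$$

We write $\mathrm{KL}$ for Kullback–Leibler divergence, $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard facts that total variation is at most $H$, that $H^2\le\mathrm{KL}$, and that $H^2(P^N,Q^N)\le NH^2(P,Q)$.

Three ingredients of the upper bound are borrowed: the Hellinger modulus of Donoho and Liu [12], the entropy bound on cumulative prediction error as used by Yang and Barron [13], and the removal of dependence by conditioning on extra samples, as in Montanari [14] and Raghavendra and Tan [15]. Lemmas 1 and 2 are the parts specific to censoring.

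Let $\mathcal G^*$ be the set of all $G$ such that

$$H^2(P_{F,G},P_{F',G})\ge\frac1{4N}\quad\text{whenever }|Ff-F'f|>2\varepsilon.\tag{6}$$

**Lemma 1** The set $\mathcal G^*$ is closed and convex and contains $\mathcal G(N,\varepsilon)$. If $G\in\mathcal G^*$ and $|Ff-F'f|>2\varepsilon$, then for every $G'$,
$$H^2(P_{F,G},P_{F',G'})\ge\frac1{8N}.$$

**Proof** If (4) holds and $|Ff-F'f|>2\varepsilon$, then $P_{F,G}^N$ and $P_{F',G}^N$ are at total variation distance at least $1/2$. This gives (6).

For each value $o$, the set $\{(y,c):o(y,c)=o\}$ is a product $\mathcal Y_o\times\mathcal C_o$. Let $\alpha,\alpha',\beta,\beta'$ be the square roots of $F(\mathcal Y_o),F'(\mathcal Y_o),G(\mathcal C_o),G'(\mathcal C_o)$. Then
$$H^2(P_{F,G},P_{F',G})=\sum_o(\alpha-\alpha')^2\beta^2$$
is linear in $G$, so $\mathcal G^*$ is closed and convex. Moreover
$$(\alpha-\alpha')^2(\beta^2+\beta'^2)\le(\alpha\beta-\alpha'\beta')^2+(\alpha\beta'-\alpha'\beta)^2,$$
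the difference being $2\alpha\alpha'(\beta-\beta')^2$. Because $P_{F,G'}$ and $P_{F',G}$ are also probability distributions, each term on the right sums over $o$ to $2-2\sum\alpha\alpha'\beta\beta'$. Hence $H^2(P_{F,G},P_{F',G})\le2H^2(P_{F,G},P_{F',G'})$. ∎

A failure hides a censoring time, so the data are not a sample from $G$. A cluster with $Y=y^\infty$ shows its whole censoring vector, but it cannot be told from one whose failures were all censored. The next lemma bounds the information in $C$ in spite of this.

**Lemma 2** Let $W$ take finitely many values, and let $(F_W,G_W)$ be distributions with $F_W\{y^\infty\}\ge s>0$. Given $W$, let $O^1,\dots,O^n$, $C$ and $V$ be independent, with $O^i\sim P_{F_W,G_W}$ and $C\sim G_W$. Suppose that $V$ takes at most $e^h$ values, and put $\mathcal D_i=(O^1,\dots,O^i)$. Then

$$\sum_{i=0}^{n-1}I(C;V\mid\mathcal D_i)\le\frac hs+\frac{3D}{s^2}.\tag{7}$$

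**Proof** Given $W$, draw $Y,Y^1,Y^2,\dots$ from $F_W$, independently of each other and of the rest. Put
$$O=o(Y,C),\qquad T=\min\{t:Y^t=y^\infty\},\qquad U=(V,Y^1,\dots,Y^T).$$
We first prove

$$I(C;V)\le E\big[T\cdot\mathrm{KL}(P_{O|U}\,\|\,P_O)\big].\tag{8}$$

A *node* is a symbol $a=(c_1,\dots,c_{j-1};l)$ with $j\le d$ and $0\le l\le L$. To it we attach the events
$$R_a=\{C_1=c_1,\dots,C_{j-1}=c_{j-1},\ C_j\ge l\},\qquad R_a'=R_a\cap\{C_j=l\},$$
and the set
$$S_a=\{y:y_1>c_1,\dots,y_{j-1}>c_{j-1},\ y_j>l\},$$
which contains $y^\infty$. Let $E_a=R_a\cap\{Y\in S_a\}$ and $E_a'=R_a'\cap\{Y\in S_a\}$. Put $\lambda_a=P(E_a'\mid E_a)$, or $\lambda_a=1$ if $P(E_a)=0$. For $0\le p\le q$ define
$$\Psi_a(p,q)=p\log\frac p{\lambda_aq}+(q-p)\log\frac{q-p}{(1-\lambda_a)q},$$
with the usual conventions at zero. This function is nonnegative and positively homogeneous. By the log-sum inequality it is countably subadditive.

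Let $G^\circ$ be the distribution on $\mathcal C$ under which $R_a'$ has conditional probability $\lambda_a$ given $R_a$. By the chain rule,

$$I(C;V)\le E\,\mathrm{KL}(P_{C|V}\|G^\circ)=\sum_v\sum_a\Psi_a\big(P(V=v,R_a'),\,P(V=v,R_a)\big).\tag{9}$$

Let $T_a=\min\{t:Y^t\in S_a\}$. It is a function of $U$, and $T_a\le T$. Given $(W,V,C)$, it is independent of $Y$ and has mean $1/F_W(S_a)$. Thus $E(T_aI_{(Y\in S_a)}\mid W,V,C)=1$, and
$$P(V=v,R_a)=\sum_{u:\,V(u)=v}T_a(u)\,P(U=u,E_a).$$
The same identity holds for $R_a'$ and $E_a'$. By subadditivity and $T_a\le T$, the right side of (9) is at most

$$\sum_uT(u)P(U=u)\sum_a\Psi_a\big(P(E_a'\mid U=u),\,P(E_a\mid U=u)\big).\tag{10}$$

Now reveal $O$ one coordinate after another. In each coordinate ask "censored at 0?", "failed at 1?", "censored at 1?", and so on, until the answer is yes. The event $E_a$ is exactly the history in which the first $j-1$ coordinates were censored at $c_1,\dots,c_{j-1}$ and the next question is whether coordinate $j$ is censored at $l$. Under $P_O$ the answer is yes with probability $\lambda_a$. Hence the inner sum in (10) consists of some of the nonnegative terms in the chain rule for $\mathrm{KL}(P_{O|U=u}\|P_O)$. This proves (8).

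Conditioning on $\mathcal D_i$ only changes the distribution of $W$, so (8) also holds given $\mathcal D_i$, and $O$ may then be replaced by $O^{i+1}$. Write $p_i(u)=P(U=u\mid\mathcal D_i)$. Since $T$ is a function of $U$, Bayes' formula gives
$$\sum_{i<n}I(C;V\mid\mathcal D_i)\le E\Big[T\sum_{i<n}\log\frac{p_{i+1}(U)}{p_i(U)}\Big]\le E\Big[T\log\frac1{p_0(U)}\Big].$$

Let $q_t=P(T=t)$. On $\{T=t\}$ the variable $U$ has at most $e^h|\mathcal Y|^t$ values, and $q_t\log(1/q_t)\le tq_t+e^{-t}$. The last expectation is therefore at most
$$\sum_ttq_t\Big(h+t\log|\mathcal Y|+\log\frac1{q_t}\Big)\le h\,ET+(\log|\mathcal Y|+1)ET^2+1.$$
We have $ET\le1/s$, $ET^2\le2/s^2$ and $\log|\mathcal Y|+1\le D$, which gives (7). The same estimate given $\mathcal D_i$ shows that all terms of the telescoping sum are integrable. ∎

**Lemma 3** Let $W$ take finitely many values, let $G_W\in\mathcal G^*$, and put $\Theta=\lfloor F_Wf/\varepsilon\rfloor$. Let $V$ and $\mathcal D$ take finitely many values, with $\Theta$ a function of $V$. Given $W$, let $(V,\mathcal D)$, $Y\sim F_W$ and $C\sim G_W$ be independent, and put $O=o(Y,C)$. Then some function $\hat\theta$ of $\mathcal D$, with values in $\varepsilon\mathbb Z\cap[-2,2]$, satisfies
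$$P(|\hat\theta-F_Wf|>4\varepsilon)\le64N\Delta,\qquad\text{where }\Delta=I(Y;C\mid V,\mathcal D)+I(O;V\mid\mathcal D).$$

**Proof** Let $\tilde F$ and $\tilde G$ be the conditional distributions of $Y$ and of $C$ given $(V,\mathcal D)$. Then $\tilde G\in\mathcal G^*$ by convexity, and $|\tilde Ff-F_Wf|\le\varepsilon$ because $V$ determines $\Theta$. By the data processing inequality and the definition of mutual information,
$$E\,\mathrm{KL}(P_{O|V,\mathcal D}\|P_{\tilde F,\tilde G})\le I(Y;C\mid V,\mathcal D),\qquad E\,\mathrm{KL}(P_{O|V,\mathcal D}\|P_{O|\mathcal D})=I(O;V\mid\mathcal D).$$
Hence $EH^2(P_{\tilde F,\tilde G},P_{O|\mathcal D})\le2\Delta$.

Let $(\hat F,\hat G)$ minimize $H(P_{F,G},P_{O|\mathcal D})$ over all pairs $(F,G)$. This pair is a function of $\mathcal D$, and the triangle inequality gives $EH^2(P_{\tilde F,\tilde G},P_{\hat F,\hat G})\le8\Delta$. By Lemma 1 and Markov's inequality,
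$$P(|\hat Ff-\tilde Ff|>2\varepsilon)\le64N\Delta.$$
Take for $\hat\theta$ a multiple of $\varepsilon$ nearest to $\hat Ff$. ∎

**Theorem 1** For every $f$ with $|f|\le1$, and every $N$, $n$, $0<\varepsilon\le1$ and $0\le s\le1$, there is an estimator $\hat\theta$ based on $n$ observations such that

$$P(|\hat\theta-Ff|>4\varepsilon)\le384\,DN\min\Big(\frac1{sn},\frac1{\sqrt n}\Big)\tag{11}$$

for all $G\in\mathcal G^*$, in particular for all $G\in\mathcal G(N,\varepsilon)$, and all $F$ with $F\{y^\infty\}\ge s$. The estimator depends on neither $F$ nor $G$. The bound is at most $1/4$ once $n\ge\kappa DN\min(1/s,DN)$, where $\kappa$ is an absolute constant.

**Proof** There are finitely many nonrandomized estimators with values in $\varepsilon\mathbb Z\cap[-2,2]$, so their mixtures form a compact simplex. By the minimax theorem it is enough to bound the Bayes risk under each finitely supported prior on the allowed pairs. Let $W=(F,G)$ follow such a prior, and let $\mathcal D_i$ be the first $i$ observations.

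Given $W$, let $Y$, $C$ and $O=o(Y,C)$ be as in Lemma 3, and draw $\tilde Y^1,\dots,\tilde Y^r$ from $F_W$ independently of everything else. Put $V_k=(\Theta,\tilde Y^1,\dots,\tilde Y^k)$. Since $\Theta$ has at most $4/\varepsilon$ values, each $V_k$ with $k\le r$ has at most $e^{rD}$ values. For $0\le i<n$ and $0\le k<r$ let
$$a_{ik}=I(Y;C\mid V_k,\mathcal D_i)=I(\tilde Y^{k+1};C\mid V_k,\mathcal D_i),\qquad b_{ik}=I(O;V_k\mid\mathcal D_i).$$
Let $\bar a$ and $\bar b$ be their averages over $(i,k)$. The chain rule gives
$$\sum_ib_{ik}=I(\mathcal D_n;V_k)\le rD,\qquad\sum_ka_{ik}\le I(C;V_r\mid\mathcal D_i)\le\log|\mathcal C|\le D.$$
So $\bar b\le rD/n$ and $\bar a\le D/r$. The choice $r=\lceil\sqrt n\rceil$ yields $\bar a+\bar b\le3D/\sqrt n$.

If $s>0$, take instead $r=\lceil1/s\rceil\le2/s$. Lemma 2 with $V=V_r$ gives
$$\bar a\le\frac1{rn}\Big(\frac{rD}s+\frac{3D}{s^2}\Big)\le\frac{4D}{sn},$$
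and therefore $\bar a+\bar b\le6D/(sn)$.

With the better choice of $r$, some pair $(i,k)$ has $a_{ik}+b_{ik}\le6D\min(1/(sn),1/\sqrt n)$. Lemma 3 with $V=V_k$ and $\mathcal D=\mathcal D_i$ bounds the Bayes risk by the right side of (11). ∎

In Example 2, if $F\{y^\infty\}\ge s>0$, this probability can therefore be estimated within $4\varepsilon$ from $O(D/(s\varepsilon^2))$ clusters. This is linear in $d$, although $G$ is unknown and exponentially many clusters may be needed before one is followed completely.

Next we show that Theorem 1 is sharp. The idea is to hide a stratified missing data problem of the kind in [8] inside independent censoring, so that most observations say nothing about any stratum. The priors come from moment matching with Chebyshev polynomials, as in Wu and Yang [16]. See [17] for moment matching with discrete strata in causal inference.

**Theorem 2** Let $d\ge2$, $0\le s\le1/2$ and $A=\max(1,\lfloor d/3\rfloor)$. Let $B$ be an integer with $A^2B\ge5000$, and put $L=3B$ and $J=\lceil\log(A^2B)\rceil$. There are a function $f$ with $|f|\le1$ and a finite family of censoring distributions with the following properties.

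(i) For each $G$ in the family, some $\varphi\in\mathcal K_G$ has $\max_yE\varphi^2(o(y,C))\le10BJ^2$.

(ii) Let $n\le\frac12AB\min(1/s,AB)$. For every estimator $\hat\theta$ based on $n$ observations, there are a $G$ in the family and an $F$ with $F\{y^\infty\}=s$ such that $P(|\hat\theta-Ff|\ge1/4)\ge0.48$.

**Proof** Call $\sigma=(k,a,b)$, with $1\le k\le B$ and $1\le a,b\le A$, a *stratum*. Put $\eta=\tanh^2(1/(2J))\ge1/(5J^2)$. Each stratum carries parameters $p_\sigma\in[\eta,1]$ and $\mu_\sigma\in\{-1,1\}$.

We use $2A$ *paired* coordinates $(a,1),(a,2)$ and, if $d\ge3$, $A$ further coordinates $(b,3)$. Any remaining coordinate has censoring time 0 and plays no part. Write $k_1=k$ and $k_2=B+1-k$, and likewise for $k'$.

To generate $C$, draw $(k',b)$ uniformly. Independently for each $a$, draw two bits $u_{a1},u_{a2}$, each fair, which agree with probability $p_{k'ab}$. Set
$$C_{a,i}=3k_i'-2+2u_{ai}\quad(i=1,2),\qquad C_{b,3}=L,\qquad C_{b',3}=0\quad(b'\ne b).$$

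To generate $Y$, put $Y=y^\infty$ with probability $s$. Otherwise draw $(k,a)$ uniformly, draw independent fair signs $v_1,v_2$, and set

$$Y_{a,i}=3k_i-\frac{1-v_i}2,\qquad Y_{a',i}=1\quad(a'\ne a),\qquad i=1,2.\tag{12}$$

For each $b$ put $w_b=v_1v_2\mu_{kab}$, and let $Y_{b,3}$ be 1 if $w_b=1$ and 2 otherwise. If $d=2$, take instead $v_1$ fair, $v_2=v_1\mu_{k11}$ and $w_1=1$. In both cases $v_1v_2w_b=\mu_{kab}$, while the distributions of $(v_1,w_b)$ and of $(v_2,w_b)$ are free of the parameters.

Call $y\in\mathcal Y$ *regular* if its paired coordinates have the form (12). They then determine $k,a,v_1,v_2$. Let $w_b(y)=1$ if $y_{b,3}=1$ and $w_b(y)=-1$ otherwise, with $w_1\equiv1$ if $d=2$. Define
$$f(y)=\frac{v_1v_2}A\sum_{b=1}^Aw_b(y)\quad\text{for regular }y,\qquad f(y)=0\quad\text{otherwise}.$$
Then $Ff=(1-s)\bar\mu$, where $\bar\mu$ is the average of the $\mu_\sigma$.

For (i), note that the observation always shows $b$ and $w_b(y)$. Let
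$$\varphi=\frac{2B\,v_1v_2\,w_b(y)}{p_{kab}}$$
if all paired coordinates are uncensored and have the form (12), and let $\varphi=0$ otherwise. For regular $y$, they are all uncensored exactly when $k'=k$ and $u_{a1}=u_{a2}=1$. Given $b$, this has probability $p_{kab}/(2B)$. For other $y$ we have $\varphi=0$. So (3) holds, and $E\varphi^2\le2B/\eta\le10BJ^2$.

For (ii), give the statistician the labels of each cluster: whether $Y=y^\infty$, and the indices $k,a,k',b$. Their distribution is free of the parameters. By a *draw from $\sigma$* we mean a pair $(R,R\mu_\sigma)$, where $R$ is Bernoulli with mean $p_\sigma$. Given the labels, there are three cases.

1. $Y\ne y^\infty$ and $k\ne k'$. The pairs other than $a$ fail at time 1 and show nothing. In pair $a$, one coordinate fails before both of its possible censoring times, and the other is censored before both of its possible lifetimes. The observation is a function of one sign $v_i$, one bit $u_{a,3-i}$ and $w_b$. Its distribution is free of the parameters.

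2. $Y\ne y^\infty$ and $k=k'$. The observation is a function of $u_{a1},u_{a2},w_b$ and those $v_i$ with $u_{ai}=1$. It can be simulated from one draw from $(k,a,b)$, with $R=I_{(u_{a1}=u_{a2})}$. Indeed $\mu_{kab}$ is needed only when both bits are 1.

3. $Y=y^\infty$. The observation is $C$. It can be simulated from one draw from each of the $A$ strata $(k',a,b)$, $a\le A$.

A given stratum is thus used by a given cluster at most once, and with probability at most $(AB)^{-2}+s(AB)^{-1}\le1/n$. Since $J\ge9$, the probability that some stratum is used more than $J$ times is at most

$$\frac{A^2B}{(J+1)!}\le\frac{e^J}{(J+1)!}\le0.01.\tag{13}$$

It remains to choose two priors. Let $Q(p)$ be the Chebyshev polynomial of degree $J$ evaluated at $(1+\eta-2p)/(1-\eta)$. There are points $\eta=\xi_0<\dots<\xi_J=1$ with $Q(\xi_l)=(-1)^l$. As $(1+\eta)/(1-\eta)=\cosh(1/J)$, we have $Q(0)=\cosh1$.

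Let $\nu_l$ be the Lagrange weights for which $\sum_l\nu_lg(\xi_l)=g(0)$ for all polynomials $g$ of degree at most $J$. The sign of $\nu_l$ is $(-1)^l$. Taking $g=1$ and $g=Q$ gives $\sum\nu_l=1$ and $\sum|\nu_l|=\cosh1$. Under the prior $\Pi_\pm$, let the strata be independent with
$$(p_\sigma,\mu_\sigma)=(\xi_l,\pm(-1)^l)\quad\text{with probability }|\nu_l|/\cosh1.$$

Consider $j\le J$ draws from one stratum. An outcome with $i\ge1$ successes in specified places and sign $z$ has probability $E[p^i(1-p)^{j-i}(1+z\mu)/2]$. This is the same under both priors, because $p^i(1-p)^{j-i}$ has degree at most $J$ and vanishes at 0. The outcome with no success also has the same probability under both. By (13), the two marginal distributions of the whole sample are within $0.01$ in total variation.

Under $\Pi_\pm$ we have $\pm E\mu_\sigma=1/\cosh1>0.648$. There are at least 5000 strata, so Chebyshev's inequality shows that $\pm\bar\mu\ge1/2$, and hence $\pm Ff\ge1/4$, with probability at least $0.99$. Also $P_+(\hat\theta\le0)+P_-(\hat\theta>0)\ge0.99$. The two probabilities of an error of at least $1/4$ therefore add up to at least $0.97$, which proves (ii). ∎

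To compare the two theorems, take $\varepsilon=1/20$, so that $4\varepsilon<1/4$. By (i), the family lies in $\mathcal G(N,\varepsilon)$ when $N\ge16000BJ^2$. Suppose that $N/\log^2d$ exceeds a large absolute constant, and let $B$ be the largest integer satisfying this inequality. Then $B\ge5000$, $L\le N$, and $AB$ is at least a constant multiple of $dN/\log^2(dN)$. Hence the worst-case sample size for unknown $G$ is $dN\min(1/s,dN)$, up to powers of $\log(dN)$.

In continuous time, a grid can be taken from the data.

**Corollary** Let the lifetimes take arbitrary values in $(0,\infty)$ and the censoring times arbitrary values in $[0,\tau]$. Partition $(0,\infty)$ into $L$ intervals, the last containing $(\tau,\infty)$, and let $f$, with $|f|\le1$, be constant on products of these intervals. Put $\Lambda=\log(4dLN/\varepsilon)$. There is an estimator based on
$$O\big(\Lambda^3d^2N\min(1/s,dN)\big)$$
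observations whose error is at most $4\varepsilon$ with probability at least $3/4$, for every $G$ satisfying (4) and every $F$ with $P(\min_jY_j>\tau)\ge s$.

**Proof** For a large absolute constant $\kappa$, put
$$n=\lceil\kappa\Lambda^2dN\min(1/s,dN)\rceil,\qquad n_0=\lceil\kappa d\Lambda\rceil n.$$
Cut $(0,\tau]$ at $\tau$, at the end points of the given intervals, and at all times observed in a pilot sample of size $n_0$. The cut points and the remaining open intervals are the *cells*. Number them $1,\dots,L'$ in increasing order, give $0$ the number 0 and $(\tau,\infty)$ the number $\infty$, and write $[t]$ for the number of $t$. Since $L'\le2(L+dn_0+1)$, the quantity (5) for this grid is $O(d\Lambda\log\kappa)$.

The distribution of $[C]$ satisfies (6). To see this, choose a representative point in each cell and in $(\tau,\infty)$, and consider lifetimes supported on these points. Rounding $C$ down to the representatives, or to 0, turns the observation into a sufficient statistic. So by (4) and Lemma 1 the rounded censoring vector satisfies (6). As the representatives of the open cells decrease to their left end points, its cell numbers converge to $[C]$, and $\mathcal G^*$ is closed.

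For a new cluster, $([Z_j],\delta_j)_j$ equals $o([Y],[C])$ unless, for some $j$, the times $C_j<Y_j$ lie in one cell. In that case no pilot value of $Z_j$ lies in $[C_j,Y_j]$. Now
$$P(c\le Z_j\le y)\ge g_1(c)g_2(c,y),\qquad g_1(c)=P(C_j\ge c),\quad g_2(c,y)=P(c\le Y_j\le y).$$
Moreover $P(g_1(C_j)\le u)\le u$ and $P(g_2(C_j,Y_j)\le v,\ Y_j\ge C_j\mid C_j)\le v$. The probability of the exception in coordinate $j$ is therefore at most
$$\int_0^1\!\!\int_0^1(1-uv)^{n_0}\,du\,dv\le\frac{1+\log(n_0+1)}{n_0}.$$
Summed over $n$ new clusters and $d$ coordinates, this is $O(\log\kappa/\kappa)$.

Given the pilot sample, apply the estimator of Theorem 1 to the $n$ rounded observations. The bound (11) is $O(\log\kappa/\sqrt\kappa)$. For large $\kappa$ the two error probabilities add up to at most $1/4$. ∎

The censoring times in Theorem 2 are integers, so that example carries over to continuous time on rounding lifetimes up. The Corollary is thus sharp up to logarithmic factors for each fixed $d\ge2$ and $s\le1/2$. We do not know whether its additional factor $d$ is necessary.

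Finally we return to the regression function, in discrete time. Only the neighbors of $x$ carry information about $m(x)$, but all clusters carry information about $G$. This can remove nearly the whole price.

Take a sample of size $2n$ and let $1\le k<n$. In the second half of the sample, order the $X^i$ by their distance from $x$, breaking ties by independent uniform variables. Let $\rho$ be the distance to the $(k+1)$th, and put $\omega(\rho)=\sup\{|m(x')-m(x)|:\|x'-x\|\le\rho\}$. For a sufficiently large absolute constant $\kappa$, consider the conditions

(C1) $P(Y=y^\infty)\ge s$, $\ s^2n\ge\kappa DN\log n$, and $k\ge\kappa N\log(4/\varepsilon)\log n$.

(C2) $k\ge\kappa(DN)^2\log n$.

**Theorem 3** Suppose that $G\in\mathcal G(N,\varepsilon)$ and that (C1) or (C2) holds. There is an estimate $\hat m_n(x)$, not depending on $G$ or on the distribution of $(X,Y)$, such that

$$P\big(|\hat m_n(x)-m(x)|>4\varepsilon+\omega(\rho)\big)\le n^{-2}.\tag{14}$$

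In particular, let the distribution of $X$ be fixed, with $x$ in its support, while $d$, $L$, $f$, $G$, $N$, $s$ and the conditional distribution of $Y$ may vary with $n$. Suppose that the hypotheses hold for all large $n$, that $\varepsilon\to0$ and $k/n\to0$, and that the regression functions are equicontinuous at $x$. Then $\hat m_n(x)-m(x)\to0$ a.s.

**Proof** Condition on $\rho$ and its tie-breaking variable. The observations of the $k$ nearest neighbors, listed in their original order, are then i.i.d. with distribution $P_{F^0,G}$. Here $F^0$ is a mixture of the conditional distributions of $Y$ given $X=x'$ with $\|x'-x\|\le\rho$. So $|F^0f-m(x)|\le\omega(\rho)$. The first half of the data is an independent sample from $P_{F,G}$, where $F$ is the marginal distribution of $Y$.

Let $q$ be the least odd integer with $q\ge16\log n$. Form $q$ disjoint groups, each with $k'=\lfloor k/q\rfloor$ neighbors and $n'=\lfloor n/q\rfloor$ observations from the first half. We claim that each group yields an estimate of $F^0f$ whose error exceeds $4\varepsilon$ with probability at most $1/4$. Under (C2) this is Theorem 1 with $s=0$.

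Under (C1), it is again enough to treat a finitely supported prior on $W=(F,F^0,G)$. Let $\mathcal D_{il}$ consist of the first $i$ observations from $P_{F,G}$ and the first $l$ from $P_{F^0,G}$. Given $W$, draw $Y^0\sim F^0$ and $C\sim G$ independently of each other and of the data. Put $O^0=o(Y^0,C)$ and $\Theta=\lfloor F^0f/\varepsilon\rfloor$.

For each $l$, apply Lemma 2 conditionally on $\mathcal D_{0l}$, with $V=(\Theta,Y^0)$ and $h=D$. It gives
$$\frac1{n'}\sum_{i<n'}I(Y^0;C\mid\Theta,\mathcal D_{il})\le\frac1{n'}\sum_{i<n'}I(C;V\mid\mathcal D_{il})\le\frac{4D}{s^2n'}.$$
For each $i$, the chain rule gives
$$\frac1{k'}\sum_{l<k'}I(O^0;\Theta\mid\mathcal D_{il})\le\frac{\log(4/\varepsilon)}{k'}.$$
Choose $(i,l)$ for which the sum of the two informations is at most its average. Lemma 3, applied to $F^0$ with $V=\Theta$, bounds the Bayes risk by
$$64N\Big(\frac{4D}{s^2n'}+\frac{\log(4/\varepsilon)}{k'}\Big),$$
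which is at most $1/4$ for large $\kappa$. This proves the claim.

Let $\hat m_n(x)$ be the median of the $q$ estimates, which are conditionally independent. By Hoeffding's inequality, it differs from $F^0f$ by more than $4\varepsilon$ with probability at most $e^{-q/8}\le n^{-2}$. This gives (14).

If $x$ is in the support of $X$ and $k/n\to0$, Hoeffding's inequality also gives $\sum_nP(\rho>t)<\infty$ for every $t>0$. The last assertion follows from the Borel–Cantelli lemma. ∎

## References

[1] Stone, C. J., Consistent nonparametric regression, Ann. Statist., 1977, Vol. 5, 595–645.

[2] Zheng Zukang, Strong consistency of non-parametric regression estimates with censored data, J. Math. Res. & Exposition, 1988, No. 2.

[3] Chen Xiru, Almost sure convergence of nonparametric regression estimates, Chin. Ann. of Math., 1985, Vol. 6B, 103–108.

[4] Dabrowska, D. M., Kaplan–Meier estimate on the plane, Ann. Statist., 1988, Vol. 16, 1475–1489.

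[5] van der Laan, M. J., Efficient estimation in the bivariate censoring model and repairing NPMLE, Ann. Statist., 1996, Vol. 24, 596–627.

[6] Prentice, R. L. and Zhao, S., Nonparametric estimation of the multivariate survivor function: the multivariate Kaplan–Meier estimator, Lifetime Data Anal., 2018, Vol. 24, 3–27.

[7] Bladt, M., Statistics of multivariate extremes under random censoring, 2026, arXiv:2609.37904.

[8] Robins, J. M. and Ritov, Y., Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, Statist. Med., 1997, Vol. 16, 285–319.

[9] Koul, H., Susarla, V. and Van Ryzin, J., Regression analysis with randomly right-censored data, Ann. Statist., 1981, Vol. 9, 1276–1288.

[10] Dvir, Z., Rao, A., Wigderson, A. and Yehudayoff, A., Restriction access, Proc. Innovations in Theoretical Computer Science, 2012.

[11] Polyanskiy, Y., Suresh, A. T. and Wu, Y., Sample complexity of population recovery, Proc. Conference on Learning Theory, 2017, arXiv:1702.05574.

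[12] Donoho, D. L. and Liu, R. C., Geometrizing rates of convergence, II, Ann. Statist., 1991, Vol. 19, 633–667.

[13] Yang, Y. and Barron, A., Information-theoretic determination of minimax rates of convergence, Ann. Statist., 1999, Vol. 27, 1564–1599.

[14] Montanari, A., Estimating random variables from random sparse observations, Eur. Trans. Telecomm., 2008, Vol. 19, 385–403.

[15] Raghavendra, P. and Tan, N., Approximating CSPs with global cardinality constraints using SDP hierarchies, Proc. ACM–SIAM Symposium on Discrete Algorithms, 2012.

[16] Wu, Y. and Yang, P., Chebyshev polynomials, moment matching, and optimal estimation of the unseen, Ann. Statist., 2019, Vol. 47, 857–883.

[17] Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H., Causal inference with high-dimensional discrete covariates, 2024, arXiv:2405.00118.
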